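# Privacy by Silence: Event-Triggered Simulation of Differentially Private Protocols on Resampled Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic compression has been proposed as a source of $(0,\delta)$-differential privacy (DP) in distributed Nash equilibrium seeking. We determine, up to logarithms, what this notion allows when the players are sampled independently from the population. Take any $(\varepsilon,\delta)$-DP protocol for $N$ players with independent private coins, a finite alphabet and a finite horizon, all of whose messages are observed. We construct an event-triggered broadcast protocol, using only public randomness, that reproduces its transcript on a bootstrap resample of the players to any fixed total variation error. Each player stays silent except with probability $O((\delta+\varepsilon^2+1/N)\ln^3N)$, in which case it discloses its cost function. The new protocol is $(0,\delta')$-DP with $\delta'$ of the same order, whatever the horizon, dimension or class of costs. If the original guarantee holds against arbitrary incoming messages, a uniform sample of $O((1+N\delta+N\varepsilon^2)\ln^3N)$ cost functions suffices. An estimation problem in a strongly monotone game separates the two cases by a factor $N/\mathrm{polylog}\,N$.

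## I. Introduction

In an aggregative game, each cost depends on the player's own decision and on the average decision. Players must communicate to find a Nash equilibrium (NE), and an eavesdropper can use their messages to infer their costs. Added noise gives DP [2]. Following Wang and Başar [3], Huo et al. [1] use the rounding error of a stochastic compressor instead. They obtain a $(0,\delta_k)$ guarantee for iteration $k$, with $\delta_k$ growing like $\ln k$, and suggest stochastic event triggering as a next step. Later algorithms treat generalized equilibria [4] and combine a random trigger with a quantizer [5].

These works analyze particular mechanisms. They leave open which mechanism makes the best use of a $(0,\delta)$ budget, and whether privacy and sparse communication are linked in general.

The general reductions in local privacy concern other regimes. The closest is due to Joseph, Mao, Neel and Roth [6]. On independent samples, they simulate a pure $\varepsilon$-DP interactive protocol by users who speak once. Their overhead is proportional to the sum of the per-round budgets divided by $\varepsilon$, so it can grow with the horizon. An exponential overhead is sometimes necessary for such simulations [7]. Reductions from approximate to pure DP need $\delta\ll1/N$ [8]. For larger $\delta$, it is folklore that disclosing a random $\delta$-fraction of the records is $(0,\delta)$-DP [9]. A single $(0,\delta)$-DP message also carries no more mutual information than such a disclosure [10]. Neither fact gives a simulation of interactive protocols.

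We give such a simulation for every $\varepsilon$ and $\delta$. Table I compares the results.

**Table I. Comparison with related works.** Here $\tilde O$ hides $\ln^3N$ at fixed simulation error.

| Work | Protocols covered | Result | Depends on the horizon |
|---|---|---|---|
| [1] | One algorithm | $(0,\delta_k)$-DP at iteration $k$ | Yes |
| [6] | Pure DP, sampled players | Simulation by private one-time speakers | Through the summed budgets |
| Theorem 2 | $(\varepsilon,\delta)$-DP, sampled players | Simulation by $\tilde O(1+N\delta+N\varepsilon^2)$ triggered speakers | No |
| Theorem 3 | Locally $(\varepsilon,\delta)$-DP, sampled players | Simulation by that many uniform samples | No |

The contributions are the following.

1. Every private protocol, run on a resample of the players, can be simulated by an event-triggered protocol in which each player transmits with probability $\tilde O(\delta+\varepsilon^2+1/N)$. Conversely, rare transmission implies privacy (**Theorems 1 and 2**). In this sense event triggering is a universal $(0,\delta)$ mechanism, and private randomness is unnecessary.
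2. If the guarantee holds against arbitrary incoming messages, plain subsampling suffices (**Theorem 3**). This covers any compressor or noise certified by composing worst-case per-round bounds.
3. For one family of strongly monotone games, event triggering estimates the equilibrium surplus with $\delta=O(\ln^8N/N)$. Protocols of the second kind need $\delta+\varepsilon^2=\Omega(1/\ln^4N)$ (**Theorem 4**).

Several ingredients are borrowed. The posterior description of a player comes from [6], and splitting an interactive system into a common part and a rare failure is in the spirit of [11]. We also use soft local times [12], inverse-probability weights [13] and sampling by sensitivity [14].

*Notations:* For a measure $\nu$, write $\nu\varphi=\sum_\theta\nu(\theta)\varphi(\theta)$. The projection of $x$ onto $[a,b]$ is $[x]_a^b$. TV means total variation distance. The letter $C$ denotes absolute constants that may change between occurrences.

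## II. Preliminaries and Problem Statement

### A. Attacker and DP

The *type* $\theta_i\in\Theta$ of player $i$ consists of its cost function and decision set. The set $\Theta$ is arbitrary, and a *profile* is an element of $\Theta^N$, with $N\ge2$.

A protocol $\Pi$ produces $T$ messages from a finite alphabet. Each prefix $\tau$ of the transcript determines the next speaker $i\in\{0,\dots,N\}$, who sends $y$ with probability $K(y\mid\tau,\theta_i)$. Speaker $0$ is a public coin and has no type. The attacker sees the whole transcript.

This model covers every communication graph. It also covers private memory and independent private coins: take $K$ to be the conditional law of the next message given the speaker's type and the prefix.

**Definition 1.** Two laws are *$(\varepsilon,\delta)$-close* if $P(A)\le e^\varepsilon P'(A)+\delta$ for every event $A$, and likewise with the laws exchanged. A protocol is *$(\varepsilon,\delta)$-DP* if its transcript laws are $(\varepsilon,\delta)$-close for any two profiles differing in one type.

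**Definition 2.** A protocol is *locally $(\varepsilon,\delta)$-DP* if the following holds for every player $i$ and every rule choosing all other messages, including public coins, from the prefix. The transcript laws under any two types of player $i$ are $(\varepsilon,\delta)$-close.

Definition 1 is the notion of [1], applied to the whole execution. Definition 2 implies it, and is what one obtains by composing per-round bounds that hold at every prefix.

**Definition 3.** In an *event-triggered protocol*, all randomness is public. In each round, each player sets a timer in $[0,\infty]$ as a function of its index, its type and the public information. The smallest finite timer wins, with ties broken by index, and the winner broadcasts its index and type. If all timers are infinite, the round is silent. The protocol is *$p$-quiet* if, on every profile, each player ever wins with probability at most $p$.

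A previous winner need not transmit again, since everyone can compute its timers. The attacker also sees the public randomness.

### B. Problem Formulation

Player $i$ minimizes $f_i(x_i,z)$ over $x_i\in\mathcal X_i\subset\mathbb R^n$, where $z=\frac1N\sum_jx_j$. For given $N$, the equilibrium aggregates depend only on the empirical distribution of the types.

For a finitely supported distribution $D$ on $\Theta$, let $\Pi(D)$ be the transcript law when the $N$ types are drawn independently from $D$. When $D$ is the empirical distribution of a profile, this is a run on a bootstrap resample. Our aim is to sample from $\Pi(D)$ within TV error $\gamma\in(0,1/2]$ while almost all players stay silent.

The next assumption is needed only in Corollary 1.

**Assumption 1.** There are maps $\phi_\theta:\mathbb R^n\to\mathbb R^n$ with $\|\phi_\theta\|\le R$ such that $z\mapsto z-\phi_\theta(z)$ is $\mu$-strongly monotone. Every profile has an NE, and it satisfies $x_i^*=\phi_{\theta_i}(z^*)$.

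The energy game of [1] satisfies this with $\mu=1$, because its responses are nonincreasing in $z$.

## III. Algorithm Development

We call the $N$ players of $\Pi$ *slots*. Put $\kappa=4\delta+\varepsilon^2$ and

$$
\beta=\frac{\gamma}{c_0N},\quad \ell=\ln\frac1\beta,\quad k=\Big\lceil\log_2\frac{4N}\beta\Big\rceil,\quad \Lambda=\frac{c_0\ell^2}{\gamma^2},\quad m=\frac{c_0\ell(1+N\kappa)}{\gamma}.
$$

Here $c_0$ is a sufficiently large absolute constant, and the constants $C$ do not depend on it. Note that $k\le C\ell$.

### A. Hidden and Exposed Slots

Fix a reference type $\theta_0$. Given a prefix, let $\pi_i(\theta)$ be the product of the probabilities that type $\theta$ assigns to the messages of slot $i$. Type $\theta$ is *alive* at slot $i$ if, at all times so far,

$$
\pi_i(\theta_0)>0\quad\text{and}\quad \tfrac12\le\pi_i(\theta)/\pi_i(\theta_0)\le2 .
$$

Draw $k$ independent types from $D$, called *sentinels*. Set $b(\theta)=\pi_i(\theta)/\pi_i(\theta_0)$ if $\theta$ and all sentinels are alive at slot $i$, and $b(\theta)=0$ otherwise.

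Suppose slot $i$ speaks next. We drop $i$ and the prefix from the notation. Let $r(y)=K(y\mid\theta_0)$, and let $b^y$ be the function $b$ after message $y$. Let $\mathcal Y^\circ$ be the set of messages that leave all sentinels alive. Define

$$
v(\theta,y)=(b^y(\theta)-b(\theta))\mathbf 1\{y\in\mathcal Y^\circ\},\qquad
e(\theta,y)=b(\theta)K(y\mid\theta)\mathbf 1\{b^y(\theta)=0\},
$$

and $h(\theta)=\sum_ye(\theta,y)$. Then

$$
b(\theta)=h(\theta)+\sum_yr(y)b^y(\theta).\tag{1}
$$

The *exact process* $P^*$ draws the sentinels and runs $\Pi$ on independent types from $D$. Slot $i$ is *hidden* while $b(\theta_i)>0$. At the first message that makes $b(\theta_i)=0$, the slot is *exposed* and its type is published. The *record* consists of the sentinels, the messages and the published types.

The likelihood of a record factorizes over slots. Given the record, a hidden slot therefore has type $\theta$ with probability $D(\theta)b(\theta)/Db$. Its next step has the law

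$$
\begin{aligned}
P^*(\text{sends }y,\text{ stays hidden})&=r(y)\Big(1+\frac{Dv(\cdot,y)}{Db}\Big),\quad y\in\mathcal Y^\circ,\\
P^*(\text{sends }y,\text{ exposed as }\theta)&=\frac{D(\theta)e(\theta,y)}{Db}.
\end{aligned}\tag{2}
$$

### B. The Simulator

We estimate the first line of (2) from a small weighted sample and realize the second by a race. For a measure $\nu$, put $Z(\nu)=[\nu b]_{1/4}^{2}$ and give the two kinds of outcome the weights

$$
w_\nu(y)=r(y)\Big[1+\frac{\nu v(\cdot,y)}{Z(\nu)}\Big]_{1/8}^{8}\ \ (y\in\mathcal Y^\circ),\qquad
w_\nu(\theta,y)=\frac{D(\theta)e(\theta,y)}{Z(\nu)}.\tag{3}
$$

If step $t$ is taken by a hidden slot, let $\omega_t(y)=r(y)+\mathbf 1\{\text{it sends }y\text{ and stays hidden}\}$. Every type is then *charged*

$$
q_t(\theta)=h(\theta)+\sum_y\omega_t(y)v(\theta,y)^2+\mathbf 1\{\text{exposure at step }t\}.\tag{4}
$$

At other steps, $q_t=0$. Thus $0\le q_t\le10$. Write $Q_t=\sum_{t'\le t}q_{t'}$.

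The simulator has two independent Poisson processes of *tickets* $(\theta,u)\in\Theta\times(0,\infty)$, each with intensity $D\otimes du$. They are the *pool tickets* and the *race tickets*. We call $u$ the *mark* of a ticket.

> **Algorithm 1.** Draw the sentinels. Set $Q_0\equiv0$ and the pointer $H\equiv0$. For $t=1,\dots,T$:
>
> 1. Set $a_t(\theta)=\Lambda(m+Q_{t-1}(\theta))$. Read the pool tickets with $u\le a_t(\theta)$, and abort if there are more than $3\Lambda m$. Let $D_t$ put mass $1/a_t(\theta)$ at $\theta$ for each such ticket.
> 2. If the speaker is the public coin or an exposed slot, draw its message from $K$.
> 3. Otherwise, start an exponential clock of rate $\sum_yw_{D_t}(y)$. Raise every $H(\theta)$ at speed $h(\theta)/Z(D_t)$ until the clock rings or the pointer reaches a new race ticket.
>    - If a ticket $(\theta,u)$ comes first, expose the slot as $\theta$ and draw $y$ proportionally to $e(\theta,y)$.
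>    - If the clock comes first, keep the slot hidden and draw $y$ proportionally to $w_{D_t}(y)$.
>    - If neither ever happens, abort.
> 4. Update $Q_t$ by (4).
>
> Output the transcript, or an arbitrary transcript after an abort.

By memorylessness, Step 3 chooses its outcome proportionally to (3) with $\nu=D_t$. Its duration is exponential, with rate equal to the total weight, and is independent of the outcome. The algorithm accesses $D$ only through the sentinels and the tickets.

**Remark 1.** A type has small expected charge, but its charge in a particular run can be of order $N$. Raising $a_t(\theta)$ with the charge keeps any one pool ticket from having a large effect.

## IV. Accuracy Analysis

**Lemma 1.** Let $\Pi$ be $(\varepsilon,\delta)$-DP. For every $\theta$, we have $E^*Q_T(\theta)\le CkN\kappa$, and each slot is exposed as $\theta$ with $P^*$-probability at most $Ck\kappa D(\theta)$. If $\Pi$ is locally $(\varepsilon,\delta)$-DP, then also

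$$
E^*\exp(Q_T(\theta)/44)\le\exp(CkN\kappa).\tag{5}
$$

*Proof.* See Appendix B. ∎

A *run* consists of the pool tickets and the record up to termination or abort. Let $\widehat P$ be its law under Algorithm 1. To define a run under $P^*$, attach an independent pool and apply the abort rule of Step 1.

**Lemma 2.** Every event $A$ concerning the run satisfies

$$
\widehat P(A)\le e^{\gamma/8}P^*(A)+C\beta.\tag{6}
$$

*Proof.* See Appendix C. ∎

**Theorem 1.** Let $\Pi$ be $(\varepsilon,\delta)$-DP. For every finitely supported $D$, the output of Algorithm 1 is within TV distance $\gamma/2$ of $\Pi(D)$.

*Proof.* Lemma 1 and Markov's inequality give $P^*(DQ_T>m)\le\gamma/8$. When $DQ_T\le m$, the number of pool tickets below $a_T$ is Poisson with mean at most $2\Lambda m$. It exceeds $3\Lambda m$ with probability at most $e^{-\Lambda m/6}\le\beta$. So $P^*$ aborts with probability at most $\gamma/8+\beta$.

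Without the abort rule, the transcript under $P^*$ has law $\Pi(D)$. By (6), the total error is at most $e^{\gamma/8}-1+\gamma/8+C\beta\le\gamma/2$. ∎

**Corollary 1.** Let Assumption 1 hold and let $\Pi$ be $(\varepsilon,\delta)$-DP. Suppose that, on every profile, its transcript determines an estimate within $\alpha$ of $z^*$ with probability at least $1-\gamma$. Run Algorithm 1 with the empirical distribution of any profile. The resulting estimate is within $\alpha+R/(\mu\sqrt{\gamma N})$ of that profile's equilibrium aggregate with probability at least $1-3\gamma$.

*Proof.* Let $D'$ be the empirical distribution of the resample and $z'$ its equilibrium aggregate. Strong monotonicity gives $\mu\|z'-z^*\|\le\|(D'-D)\phi(z^*)\|$. The right side has mean square at most $R^2/N$. Apply Chebyshev's inequality and Theorem 1. ∎

## V. Differential Privacy Analysis

For a sufficiently large absolute constant $c_1$, put

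$$
s=\Big\lceil c_1\gamma^{-3}\ln^3(N/\gamma)\,\big(1+N\delta+N\varepsilon^2\big)\Big\rceil .
$$

**Theorem 2.**

(a) Every $p$-quiet event-triggered protocol is $(0,2p)$-DP.

(b) For every $(\varepsilon,\delta)$-DP protocol $\Pi$, there is an $(s/N)$-quiet event-triggered protocol for the same $N$ players. On every profile, its output is within TV distance $\gamma$ of $\Pi(D)$, where $D$ is the empirical distribution of the profile.

*Proof.* (a) Run two profiles differing at player $j$ with the same public randomness. The executions agree until $j$ wins a round in one of them, which has probability at most $2p$.

(b) Tag each type with its owner, so that $D$ is uniform on $N$ points. Choose the sentinels as $k$ independent public uniform indices, and let those players broadcast. Give each player two public Poisson sets of marks of rate $1/N$. Together with the types, these form the two ticket processes.

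The functions $a_t$, $h$ and $H$ are public. Step 1 is implemented by letting undisclosed players with a pool mark below $a_t(\theta_j)$ broadcast, until a round is silent. In Step 3, the timer of player $j$ is the time $H(\theta_j)$ needs to reach its next race mark. The timer is set to $\infty$ if the public clock rings earlier. This is an event-triggered protocol, and Theorem 1 gives its accuracy.

Player $j$ transmits only if it is a sentinel, owns a pool ticket that is read, or is the type of an exposed slot. This is an event concerning the run. Under $P^*$ the pool is independent of the record, so Lemma 1 bounds the probability of this event by

$$
\frac kN+\frac{\Lambda(m+CkN\kappa)}N+Ck\kappa\le\frac{C\Lambda m}N .
$$

By (6), its probability under $\widehat P$ is at most $C\Lambda m/N+C\beta\le s/N$. ∎

The multiplicative form of (6) is essential in the last step. A TV bound alone would add $\gamma$ to the privacy level.

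**Remark 2.** The direct conversion of pure $\varepsilon$-DP gives $(0,O(\varepsilon))$-DP. At fixed $\gamma$, Theorem 2 gives $(0,\tilde O(\varepsilon^2+1/N))$-DP.

**Remark 3.** The dependence on $\delta$ is optimal up to logarithms. Let the types be independent and uniform in a very large finite $\Theta$, and let $\Pi$ disclose each type with probability $\delta$. For large $N\delta$, a draw from $\Pi(D)$ lists at least $N\delta/4$ types of the profile with probability at least $3/4$. A $(0,\delta')$-DP simulator lists a given player's type with probability at most $\delta'+N/|\Theta|$. Hence $\delta'=\Omega(\delta)$.

**Theorem 3.** Let $\Pi$ be locally $(\varepsilon,\delta)$-DP. There is a randomized map that, for every finitely supported $D$, turns $s$ independent samples from $D$ into a transcript within TV distance $\gamma$ of $\Pi(D)$.

*Proof.* By (5), Algorithm 1 is unlikely to read a ticket with mark above $2\Lambda m$. The tickets below this level can be generated from ordinary samples. Appendix D gives the details. ∎

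Conversely, letting each player disclose its type with probability $\delta$, by a private coin, is locally $(0,\delta)$-DP and gives about $N\delta$ samples. So for sampled players and $\delta\ge1/N$, no locally $(0,\delta)$-DP compressor improves on subsampling by more than logarithmic factors, at any fixed simulation error. This does not conflict with [7], since our simulator sees its samples in the clear.

## VI. A Separating Example

We now show that Theorem 3 fails under Definition 1.

Let $L=\lceil2\log_2N\rceil$. There are $G=\lfloor N/(4L^2)\rfloor$ markets with $L$ goods each, and $\mathbf e_{g,l}$ is the unit vector of good $l$ in market $g$. A type is a triple $(g,l,\sigma)$ with $0\le l\le L$ and $\sigma=\pm1$. It has a trading direction and a reward

$$
(\mathbf w,d)=\begin{cases}(\sigma\mathbf e_{g,1},\,1),&l=0,\\(\sigma\mathbf e_{g,l+1}-\mathbf e_{g,l},\,0),&0<l<L,\\(-\mathbf e_{g,L},\,\sigma),&l=L.\end{cases}
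$$

Player $i$ chooses $x_i=\eta_i\mathbf w_i$ with $|\eta_i|\le1$ and has cost $\frac12\eta_i^2-d_i\eta_i+\frac{L^2}2\|Nz\|^2$. The game has the strongly convex potential

$$
\Phi=\sum_i\Big(\tfrac12\eta_i^2-d_i\eta_i\Big)+\tfrac{L^2}2\|Nz\|^2 .
$$

It is therefore strongly monotone, and its unique NE minimizes $\Phi$. The *surplus* is $S=-\min\Phi/G$. Call a profile *balanced* if no market has more than $16L^2$ players.

**Theorem 4.** Let $N$ be sufficiently large. Consider estimating $S$ from the transcript within $1/(5L)$, with probability at least $0.9$ on every balanced profile.

(a) An event-triggered protocol does this and is $(0,O(\ln^8N/N))$-DP on all profiles.

(b) Every locally $(\varepsilon,\delta)$-DP protocol that does this has $\delta+\varepsilon^2=\Omega(1/\ln^4N)$.

*Proof.* (a) The potential separates over markets. On a balanced profile, $S$ is an average of $G$ market surpluses, each in $[0,8L^2]$. Choose $4000L^6$ markets publicly, independently and uniformly, and let all their players broadcast. By Chebyshev's inequality, the average of their surpluses has the required accuracy. The protocol is $(4000L^6/G)$-quiet, so Theorem 2(a) applies.

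(b) Fix $\chi\in\{\pm1\}$. Independently in each market, choose signs $\sigma_0,\dots,\sigma_L$ uniformly subject to their product being $\chi$. Let $D$ be uniform on the resulting $G(L+1)$ types. Each type has mass at least $2L/N$, and each market has mass at most $8L^2/N$. Hence, with probability $1-o(1)$, $N$ draws form a balanced profile containing all these types.

Consider one market of such a profile. Put $\chi_l=\sigma_0\cdots\sigma_{l-1}$, with $\chi_0=1$.

If $\chi=1$, let one player of each type choose $\eta=2\chi_l/(L+1)$, and let the others choose zero. The aggregate vanishes and the market's potential is $-2/(L+1)$. Thus $S\ge1/L$.

If $\chi=-1$, let $A_l$ be the sum of $\eta_i$ over the players at position $l$. The market's coordinates of $Nz$ are $y_l=\sigma_{l-1}A_{l-1}-A_l$, and

$$
\sum_{l=1}^L\chi_ly_l=A_0+\sigma_LA_L=\sum_id_i\eta_i .
$$

The market's potential is thus at least $\sum_l(L^2y_l^2/2-\chi_ly_l)\ge-1/(2L)$. Thus $S\le1/(2L)$.

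An accurate estimate therefore identifies $\chi$. By Theorem 3 with $\gamma=0.1$, $s$ samples identify $\chi$ with probability at least $0.8-o(1)$.

Suppose $s\le G(L+1)/2$. The probability that the samples cover all positions of some market is at most $G2^{-(L+1)}\le1/N$. Otherwise, the signs at the observed positions are independent and uniform for both values of $\chi$, a contradiction. Hence $s>G(L+1)/2\ge N/(16L)$, which gives the claim. ∎

## VII. Conclusion and Future Work

For sampled players and $\delta\ge1/N$, $(0,\delta)$-DP against an eavesdropper has the power of rare event-triggered disclosure, up to logarithms. Its local version has the power of subsampling. A compressor may protect players in ways that outright disclosure does not, but the parameter $\delta$ does not measure that protection.

The simulator uses broadcast and need not be computationally efficient. Removing the resampling, removing the logarithmic factors and bounding the traffic on sparse graphs remain open.

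## Appendix

### A. Useful Lemmas

Write $\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. This quantity does not increase when the same map is applied to both laws.

**Lemma 3.** Laws that are $(\varepsilon,\delta)$-close satisfy $\mathsf H^2\le\kappa$.

*Proof.* Let $p\ge p'$ and $\tilde p=\min\{p,e^\varepsilon p'\}$. Then

$$
(\sqrt p-\sqrt{p'})^2\le2(p-\tilde p)+2\tilde p(1-e^{-\varepsilon/2})^2\le2(p-e^\varepsilon p')_++p\varepsilon^2/2 .
$$

These points contribute at most $2\delta+\varepsilon^2/2$. The other points are symmetric. ∎

**Lemma 4** (from [15]). Consider a Poisson process with finite intensity $\nu$. Let $F$ take values in a Euclidean space, with $\|F\|\le B$ and $\int\|F\|^2d\nu\le V$. With probability at least $1-2e^{-\ell}$, the sum over the points satisfies

$$
\Big\|\sum F-\int F\,d\nu\Big\|\le C(\sqrt{V\ell}+B\ell).
$$

*Proof.* For independent centered vectors of norm at most $B'$ and total variance at most $V$, the Bernstein inequality of [15] bounds the tail of the norm of the sum at $x$ by $2\exp(-x^2/(2V+2B'x/3))$. Apply it with $B'=2B$ to $M$ trials, each producing a point according to $\nu/M$, and let $M\to\infty$. ∎

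**Lemma 5** (cf. [16]). Let $\xi_t$ be bounded martingale differences and let $V_t=\sum_{t'\le t}(\xi_{t'}^2+E[\xi_{t'}^2\mid\text{past}])$. With probability at least $1-2e^{-\ell}$, we have $|\sum_{t'\le t}\xi_{t'}|\le\sqrt{2V\ell}$ at every $t$ with $V_t\le V$.

*Proof.* Since $e^{x-x^2/2}\le1+x+x^2/2$, the process $\exp(\lambda\sum\xi_{t'}-\lambda^2V_t/2)$ is a supermartingale. Use the maximal inequality with $\lambda=\pm\sqrt{2\ell/V}$. ∎

**Lemma 6** (cf. [17]). Let $X$ be a finite sum of adapted increments in $[0,10]$. Suppose the conditional expectation of the sum of future increments never exceeds $12$. Then $Ee^{X/44}\le1+EX/22$.

*Proof.* Let $X_t$ be the partial sums. For $p\ge2$,

$$
X^p\le p\sum_t(X_t-X_{t-1})X_t^{p-1}=p\sum_t(X_t^{p-1}-X_{t-1}^{p-1})(X-X_{t-1}).
$$

Conditioning at time $t$ gives $EX^p\le22p\,EX^{p-1}$. Hence $EX^p\le p!\,22^{p-1}EX$, and summing the exponential series proves the claim. ∎

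### B. Proof of Lemma 1

Fix the sentinels and a slot $i$. Let the other slots have independent types from $D$. Let $P_\theta$ be the transcript law when slot $i$ has type $\theta$, and put $P_0=P_{\theta_0}$. Closeness is preserved under mixtures, so $\mathsf H^2(P_\theta,P_0)\le\kappa$ for all $\theta$. Under Definition 2, this bound and all single-slot estimates below also hold against any rule for the other messages.

*Deaths.* Stop the transcript when a type $\theta'$ ceases to be alive at slot $i$. Each transcript stopped in this way contributes at least $(1-2^{-1/2})^2\ge1/12$ times its $P_0$-probability to $\mathsf H^2(P_{\theta'},P_0)$. So $\theta'$ dies with $P_0$-probability at most $12\kappa$.

Let $A$ be the event that $\theta$ or a sentinel dies. Then

$$
P_0(A)\le12(k+1)\kappa,\qquad P_\theta(A)\le2P_0(A)+2\kappa\le Ck\kappa .
$$

The slot is exposed as $\theta$ with probability $D(\theta)P_\theta(A)$, as claimed. Splitting $A$ by the time of the first death also gives $E_0\sum h(\theta)=P_\theta(A)$, where sums run over the steps of slot $i$.

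*Fluctuations.* By (1), the increment $\Delta b$ of $b=b(\theta)$ has conditional mean $-h$ under $P_0$. Expanding $(1-b)^2$ step by step and using $b\le2$ gives

$$
E_0\sum(\Delta b)^2\le E_0(1-b_T)^2+2E_0\sum h.\tag{7}
$$

Outside $A$, $b_T$ is the likelihood ratio and is at most $2$. Hence $E_0(1-b_T)^2\le P_0(A)+(1+\sqrt2)^2\kappa$. Let $y_t$ be the message sent, and define

$$
X^0=\sum\Big(h(\theta)+\sum_yr(y)v(\theta,y)^2+v(\theta,y_t)^2\Big).
$$

Since $v^2\le(\Delta b)^2$, we get $E_0X^0\le Ck\kappa$.

*Change of measure.* For every prefix $\tau$,

$$
P^*(\tau,\ \text{slot }i\text{ hidden})=P_0(\tau)\,Db\le2P_0(\tau).\tag{8}
$$

Write the contribution of slot $i$ to $Q_T(\theta)$ as $X+I$, where $I$ indicates exposure. Each term of $X$ is a term of $X^0$, counted only if the slot is hidden at the prefix that determines the term. So (8) gives $E^*X\le2E_0X^0$. Also $E^*I\le Ck\kappa$. Summing over slots bounds $E^*Q_T(\theta)$.

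*Exponential moment.* From any prefix, (1) bounds the expected remaining sum of $h$ under $P_0$ by $2$. The conditional form of (7) bounds that of $(\Delta b)^2$ by $5$. Hence Lemma 6 applies to $X^0$. Put $\lambda=1/44$. By (8),

$$
E^*(e^{\lambda X}-1)\le2\lambda E^*\sum_te^{\lambda X_{t-1}}(X_t-X_{t-1})\le4E_0(e^{\lambda X^0}-1)\le Ck\kappa .
$$

Since $I\in\{0,1\}$, it follows that $E^*e^{\lambda(X+I)}\le1+Ck\kappa$.

Now assume Definition 2. Given a partial record, let $\Gamma_i$ be the largest conditional expectation of $e^{\lambda(X+I)}$ for slot $i$, over all rules for the future messages of the other speakers. Initially $\Gamma_i\le1+Ck\kappa$.

When slot $i$ speaks, $\Gamma_i$ keeps its conditional mean. When anyone else speaks, $\Gamma_i$ cannot increase, because that message was one of the available choices. Thus $\prod_i\Gamma_i$ is a supermartingale under $P^*$. Its final value is $e^{\lambda Q_T(\theta)}$, which proves (5). ∎

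### C. Proof of Lemma 2

Let $P$ be the process that uses the weights (3) with $\nu=D$, and stops if they all vanish. Give it an independent pool. We generate its record without the abort rule of Step 1 and apply that rule afterwards.

*Step 1: $P$ is close to $P^*$.* At a step of a hidden slot, let

$$
\mathcal B=\{y\in\mathcal Y^\circ:Db^y<1/4\}.
$$

A *failure* occurs if the slot sends a message in $\mathcal B$ and stays hidden. Until the first failure, every hidden slot has $Db\in[1/4,2]$. The weights (3) then equal the probabilities (2), except at failure outcomes, where they lie between (2) and $r(y)$. The total weight is therefore in $[1,1+r(\mathcal B)]$. The two steps can be coupled to agree, without failure, with probability at least $1-2r(\mathcal B)$.

Sum $r(\mathcal B)$ over the hidden steps of slot $i$ up to the first failure. By (8), the $P^*$-expectation of this sum is at most

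$$
2P_0(\text{at some time all sentinels are alive at slot }i\text{ and }Db<1/4).
$$

On this event, all sentinels are alive at the first time the alive types have $D$-mass below $1/2$. Under $P_0$ the transcript is independent of the sentinels, so the event has probability at most $2^{-k}$.

Thus the records under $P$ and $P^*$ can be coupled to agree, without failure, with probability at least $1-4N2^{-k}\ge1-\beta$.

*Step 2: the pool is accurate.* Under $P$, let $t_*$ be the first step at which a failure occurs or $DQ_t>5m$. Put $t_*=T$ if there is none. Then $DQ_{t_*}\le6m$. Define

$$
\mathcal E=\sum_{t\le t_*}\Big(\sum_y\omega_t(y)\big((D_t-D)v_t(\cdot,y)\big)^2+(Dq_t)\big((D_t-D)b_t\big)^2\Big).
$$

Here only steps of hidden slots are counted, and $b_t,v_t$ are the functions used at step $t$.

Condition on the record, which is independent of the pool. Then $\mathcal E=\|\sum F-\int F\|^2$, where the sum is over pool tickets and $F(\theta,u)$ has the coordinates

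$$
\sqrt{\omega_t(y)}\,v_t(\theta,y)\frac{\mathbf 1\{u\le a_t(\theta)\}}{a_t(\theta)}
\quad\text{and}\quad
\sqrt{Dq_t}\;b_t(\theta)\frac{\mathbf 1\{u\le a_t(\theta)\}}{a_t(\theta)} .
$$

We have $a_t\ge\Lambda m$. Since $q_t\le10\le m$, we also have $a_t\ge\Lambda(m+Q_t)/2$. Therefore

$$
\|F\|^2\le\frac4{\Lambda^2}\sum_t\frac{q_t}{(m+Q_t)^2}+\frac{4DQ_{t_*}}{\Lambda^2m^2}\le\frac{28}{\Lambda^2m}.
$$

Integrating over $u$ and using Jensen's inequality gives

$$
\int\|F\|^2\le\frac2\Lambda D\ln\Big(1+\frac{Q_{t_*}}m\Big)+\frac{4DQ_{t_*}}{\Lambda m}\le\frac{28}\Lambda .
$$

Neither bound involves $T$. By Lemma 4, $\mathcal E\le C\ell/\Lambda$ with probability at least $1-2\beta$.

*Step 3: the likelihood ratio stays near one.* At a step of a hidden slot, let $g=w_{D_t}/w_D$, viewed as a function of the outcome. The two weights have the same support, and $g\in[1/64,64]$. Projection is 1-Lipschitz, so a hidden outcome $y$ satisfies

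$$
|g-1|\le C|(D_t-D)v_t(\cdot,y)|+C|(D_t-D)b_t|\,|Dv_t(\cdot,y)| .
$$

An exposure satisfies $|g-1|\le C|(D_t-D)b_t|$.

Given the pool and the past, the step likelihood ratio of $\widehat P$ to $P$ is

$$
1+\xi_t=g/E_P[g\mid\text{pool, past}]\in[64^{-2},64^2].
$$

Set $\xi_t=0$ at other steps. The $\xi_t$ are martingale differences under $P$.

For $t\le t_*$, the total weight under $P$ is at least $1$. So a hidden outcome $y$ has probability at most $8r(y)$, and exposure has probability at most $4Dh$. Combining the bounds on $g$ with (4) and $(Dv)^2\le Dv^2$ gives

$$
\sum_{t\le t_*}\big(\xi_t^2+E_P[\xi_t^2\mid\text{pool, past}]\big)\le C\mathcal E .
$$

Apply Lemma 5 and $|\ln(1+\xi_t)-\xi_t|\le C\xi_t^2$. With $P$-probability at least $1-4\beta$, the log-likelihood ratio has absolute value at most $C\ell/\sqrt\Lambda\le\gamma/8$ at all times up to $t_*$.

*Step 4: conclusion.* The run completes a step after $t_*$ only in two cases. Either a failure occurred, or a Poisson count with mean above $6\Lambda m$ was at most $3\Lambda m$. Each case has $P$-probability at most $\beta$.

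So the log-likelihood ratio leaves $[-\gamma/8,\gamma/8]$ during the run with $P$-probability at most $6\beta$. At its first exit, the ratio is at most $64^2e^{\gamma/8}$. An exit therefore has $\widehat P$-probability at most $C\beta$. Hence $\widehat P(A)\le e^{\gamma/8}P(A)+C\beta$, and Step 1 gives (6). ∎

### D. Proof of Theorem 3

Put $U=2\Lambda m$. The sentinels and all tickets with marks at most $U$ can be generated from $k+\mathrm{Poisson}(2U)$ independent samples, using uniform marks. This number is at most $s$ with probability at least $1-\beta$. Run Algorithm 1 with these tickets only. By Theorem 1, it suffices to show that the full algorithm reads a ticket with mark above $U$ with probability at most $C\beta$.

By (5) and the choice of $c_0$, every $\theta$ satisfies

$$
E^*(Q_T(\theta)-m)_+\le44\exp(CkN\kappa-m/44)\le\beta/\Lambda .
$$

Consider three events under $P^*$.

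1. A pool ticket with mark above $U$ is read. This has probability at most $\Lambda E^*D(Q_T-m)_+\le\beta$.
2. A failure occurs. This has probability at most $\beta$, by Appendix C.
3. Before any failure, some step $t$ exposes a type with $Q_{t-1}(\theta)>m$. By (2), this has probability at most
$$4E^*\sum_tD\big(h_t\mathbf 1\{Q_{t-1}>m\}\big)\le4E^*D(Q_T-m)_+\le\beta .$$

By (6), their union has $\widehat P$-probability at most $C\beta$.

Condition on a run outside this union. Every hidden slot has $Db\ge1/4$, so each weight (3) is at least $1/64$ of the corresponding probability (2). The race durations $\Delta_t$ are thus independent exponential variables with means at most $64$. A race ticket of type $\theta$ reached at step $t$ has mark

$$
H(\theta)=\sum_{t'\le t}h_{t'}(\theta)\Delta_{t'}/Z(D_{t'}).
$$

This is a sum of independent exponential variables, each with mean at most $512$. Its total mean is at most $256(m+2)$, because $Q_{t-1}(\theta)\le m$. Hence $E\exp(H(\theta)/1024)\le\exp((m+2)/2)$, and the mark exceeds $U$ with probability at most $\beta/N$. There are at most $N$ exposures, so a union bound completes the proof. ∎
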